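# Common Solutions of Many Monotone Variational Inequalities with a Strongly Monotone Mean: Optimal Complexity and a Separation from Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ variational inequalities that share a solution on a closed convex set $C$. The operators are $L$-Lipschitz and monotone on $C$, and their mean is $\eta$-strongly monotone on $C$. Put $\kappa=L/\eta$ and $K=\kappa^2/(1+\ln\kappa)^2$. We prove that a sampled form of the inertial parallel subgradient extragradient method reduces the root-mean-square distance to the solution by a factor $\varepsilon\le 1/25$ with $O(K\ln(1/\varepsilon))$ operator evaluations, for every $N$. For large $\kappa$ and $N\ge K$, we prove a matching lower bound for all randomized methods, even when projections are free. The hard problems have very large finite dimension. If the operators come from convex–concave functions on a product set, the same method needs only $O(\kappa\ln(1/\varepsilon))$ evaluations. In this setting, monotone variational inequalities are therefore almost quadratically harder than saddle point problems.

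*2020 Mathematics Subject Classification:* 47H05, 47J20, 65K15, 90C60.

*Keywords:* Common solution, subgradient extragradient algorithm, saddle point problem, oracle complexity.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. For an operator $A$, write

$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all } y\in C\}.$$

The *common solution problem* of Censor et al. [4] asks for a point of $\bigcap_{i=1}^N\mathrm{VI}(C,A_i)$.

Many methods for this problem descend from the extragradient method of Korpelevich [10]. Censor, Gibali and Reich [3] introduced the step $w\mapsto z$ given by

$$\begin{cases}y=P_C(w-\lambda Aw),\\ T=\{u\in H:\langle w-\lambda Aw-y,u-y\rangle\le0\},\\ z=P_T(w-\lambda Ay).\end{cases}\tag{1.1}$$

They assumed that $A$ is Lipschitz on $H$ and monotone on $C$. Suantai et al. [19] used such steps in parallel, and Shehu, Iyiola and Reich [17] combined them with inertial parameters as large as one.

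In 2026, Promkam, Kheawborisut and Khuangsatung [15] joined these two ideas. For operators monotone on $H$, they proved weak convergence. They obtained strong convergence, without a rate, when every $A_i$ is strongly monotone. In that case, however, any one inequality already determines the solution. The natural hypothesis for a problem with many operators is that only their mean is strongly monotone. We ask how fast the common solution can then be found.

Let $L$ be a Lipschitz constant of each $A_i$, let $\eta$ be the modulus of the mean, and put $\kappa=L/\eta$. Variance reduction attains relative accuracy $\varepsilon$ with $O((N+\sqrt N\kappa)\ln(1/\varepsilon))$ evaluations [1]. A common solution makes it possible to remove $N$. Indeed, the step $x\mapsto P_C(x-\eta L^{-2}A_ix)$, with $i$ random, multiplies the mean-square error by at most $1-\kappa^{-2}$. This gives $O(\kappa^2\ln(1/\varepsilon))$ evaluations.

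For gradients of convex functions, Needell, Srebro and Ward [12] replaced $\kappa^2$ by $\kappa$. For a single strongly monotone operator, the extragradient method does the same. One may therefore expect the bound $\kappa$ in general. The stochastic extragradient results in [6, 11, 20] have such a linear dependence, but in terms of the moduli of the individual operators or of a regularizer, all of which may vanish here. The bounds in [5, 6] that use only the modulus of the mean contain a term quadratic in $1/\eta$.

We show that this expectation is false and determine the correct order. Put

$$K=\frac{\kappa^2}{(1+\ln\kappa)^2}.\tag{1.2}$$

Our contributions, for operators monotone on $C$ with a common solution, are as follows.

1. A sampled form of the method of [15], with step size $1/(2L)$, needs $O(K\ln(1/\varepsilon))$ evaluations (Theorem 3.5).
2. For large $\kappa$, $N\ge K$ and $\varepsilon\le1/25$, every randomized method needs $\Omega(K\ln(1/\varepsilon))$ evaluations in sufficiently high dimension (Theorem 3.10). Thus even the squared logarithm in (1.2) is sharp.
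3. For saddle operators on a product set, $O(\kappa\ln(1/\varepsilon))$ evaluations suffice. For comparison, we also verify this bound for operators monotone on all of $H$.

The finite-sum lower bounds in [8, 22] concern linear-span methods and use convex functions, saddle functions or affine operators. By the third statement, convex–concave or affine monotone components with a common solution cannot yield our lower bound.

Our construction borrows several tools. Shifted maxima of linear functions and their smoothing come from [7, 13], and the gradual exposure of hidden directions follows [21]. The feasible set is a sequence-form polytope [18]. The homogenization joining the stages is the projective transformation familiar from rigidity theory [9].

Section 2 collects the tools, and Section 3 proves the upper and lower bounds. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

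**Definition 2.1.** An operator $A$ is *$\mu$-strongly monotone on $S$* if $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in S$, where $\mu>0$. It is *monotone on $S$* if this holds with $\mu=0$. It is a *saddle operator* on $C=C_1\times C_2$ if

$$A(u,v)=(\nabla_uf(u,v),-\nabla_vf(u,v))\quad\text{on } C$$

for a differentiable function $f$ that is convex–concave on $C$.

The first lemma is the basic estimate of [3], with its last term retained.

**Lemma 2.2.** *Suppose that $\lambda\|Aw-Ay\|\le\tau\|w-y\|$ in (1.1). Then, for every $u\in C$,*

$$\|z-u\|^2\le\|w-u\|^2-(1-\tau^2)\|w-y\|^2-2\lambda\langle Ay,y-u\rangle.$$

*Proof.* Since $C\subset T$,

$$\begin{aligned}\|z-u\|^2&\le\|w-\lambda Ay-u\|^2-\|w-\lambda Ay-z\|^2\\&=\|w-u\|^2-\|w-y\|^2-\|y-z\|^2\\&\quad+2\langle w-\lambda Ay-y,z-y\rangle-2\lambda\langle Ay,y-u\rangle.\end{aligned}$$

Since $z\in T$, we have $\langle w-\lambda Ay-y,z-y\rangle\le\lambda\langle Aw-Ay,z-y\rangle\le\tau\|w-y\|\|z-y\|$. Now use $2\tau ab-b^2\le\tau^2a^2$. □

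**Lemma 2.3.** ([14]) *If $G$ is convex and has an $L$-Lipschitz gradient on an open convex set, then on that set*

$$\|\nabla G(x)-\nabla G(y)\|^2\le L\langle\nabla G(x)-\nabla G(y),x-y\rangle.$$

The next criterion is a standard consequence of Rademacher's theorem and integration along almost every segment.

**Lemma 2.4.** *Let $S\subset\mathbb R^n$ be convex with nonempty interior. Let $F:S\to\mathbb R^n$ be continuous, and locally Lipschitz in the interior. Then $F$ is $L$-Lipschitz if and only if $\|F'\|\le L$ almost everywhere. It is $\mu$-strongly monotone if and only if, almost everywhere, $\langle F'\xi,\xi\rangle\ge\mu\|\xi\|^2$ for all $\xi$.*

**Lemma 2.5.** ([2]) *Let $\psi:\mathbb R^n\to\mathbb R$ be $\nu$-strongly convex, let $\omega>0$, and put $Y=I-\operatorname{prox}_{\omega\psi}$. Then:*

1. *$Y$ is $1$-Lipschitz and $\omega\nu/(1+\omega\nu)$-strongly monotone;*
2. *$Yx=x-p$ if and only if $x-p\in\omega\,\partial\psi(p)$;*
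3. *$\|Yx\|\le\omega\|\xi\|$ for every $\xi\in\partial\psi(x)$.*

**Definition 2.6.** A *method with $T$ evaluations* chooses at most $T$ pairs $(i,x)$ in succession, receives $A_ix$ after each choice, and returns a point $\hat x$. Its choices are arbitrary measurable functions of earlier answers and a random seed. It knows $C$, $N$, $L$, $\eta$ and the weights. All other computations, including projections, are free.

## 3. Main results

We first analyze the algorithm and then prove the lower bound.

**Assumption 3.1.**

(a) Each $A_i:H\to H$ is $L$-Lipschitz on $H$ and monotone on $C$.

(b) The weights $a_i>0$ sum to one, and $\sum_ia_iA_i$ is $\eta$-strongly monotone on $C$, where $0<\eta\le L$.

(c) There is a point $x^*\in\bigcap_i\mathrm{VI}(C,A_i)$.

(d) The sequences $\{\theta_n\}$ and $\{\alpha_n\}$ are non-decreasing, and, for some $\alpha,\delta>0$ and $\beta<1$,
$$0\le\theta_n\le1,\qquad\alpha\le\alpha_n\le\frac1{2+\delta},\qquad0\le\beta_n\le\beta.$$

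By (b), the point $x^*$ is unique. An $L$-Lipschitz monotone operator given only on $C$ satisfies (a) once it is replaced by $A_i\circ P_C$.

**Algorithm 1** (Parallel or sampled inertial subgradient extragradient method).

**Initialization:** Choose $x_0=x_1\in H$ and put $\lambda=1/(2L)$.

**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** In the *parallel form*, put $a_n^i=a_i$. In the *sampled form*, draw $i_n$ independently with probabilities $a_i$, and let $a_n^i$ be $1$ for $i=i_n$ and $0$ otherwise.

**Step 3.** Let $y_n^i,z_n^i$ be given by (1.1) with $A=A_i$ and $w=w_n$. Put

$$U_n=\beta_nw_n+(1-\beta_n)\sum_ia_n^iz_n^i,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nU_n.$$

**Remark 3.2.** The parallel form is the iteration of [15] with a constant step size. The sampled form computes only $z_n^{i_n}$, so it uses two evaluations per iteration.

The difficulty is that Lemma 2.2 controls each $A_i$ at its own point $y_n^i$, whereas (b) requires one point for all operators. The following inequality transfers the information.

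**Lemma 3.3.** *Let $A$ be monotone and $L$-Lipschitz on $C$, and let $x^*,x,y\in C$. Put*

$$q(u)=\langle Au-Ax^*,u-x^*\rangle,\quad x_\tau=x^*+\tau(x-x^*),\quad r=\|x-x^*\|,\quad t=\|x-y\|.$$

*Then, for every integer $k\ge1$,*

$$\sum_{j=1}^k4^jq(x_{2^{-j}})\le2^{k+1}q(y)+4Lrt+2kLt^2.\tag{3.1}$$

*Proof.* Translate so that $x^*=0$. Put $F=A-A0$, $\xi=x-y$ and $\nu(\tau)=\langle F(\tau x),\xi\rangle/\tau$. Then $|\nu(\tau)|\le Lrt$ for $0<\tau\le1$.

Let $\tau\le1/2$. Monotonicity at the points $2\tau y$ and $\tau x$, together with $2y-x=y-\xi=x-2\xi$, gives

$$\langle F(\tau x),x\rangle\le\langle F(2\tau y),y\rangle+2\langle F(\tau x),\xi\rangle-\langle F(2\tau y),\xi\rangle.$$

The first term on the right is at most $q(y)$, by monotonicity on $[0,y]$. Replacing $F(2\tau y)$ by $F(2\tau x)$ in the last term costs at most $2\tau Lt^2$. Dividing by $\tau$, we obtain

$$\tau^{-2}q(\tau x)\le\tau^{-1}q(y)+2\big(\nu(\tau)-\nu(2\tau)\big)+2Lt^2.$$

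Sum over $\tau=2^{-1},\dots,2^{-k}$. The middle terms telescope, which proves (3.1). □

The term $Lrt$ appears only once in (3.1), although $k$ scales are used. This is the source of the logarithm in (1.2).

Define

$$\Theta=\begin{cases}16\kappa,&\text{if all }A_i\text{ are saddle operators on }C=C_1\times C_2,\text{ or all are monotone on }H,\\150K,&\text{otherwise.}\end{cases}$$

**Lemma 3.4.** *Suppose that Assumption 3.1(a)–(c) holds. For $w\in H$ and $y^1,\dots,y^N\in C$, put*

$$Q=\sum_ia_i\langle A_iy^i-A_ix^*,y^i-x^*\rangle,\qquad S^2=\sum_ia_i\|w-y^i\|^2.$$

*Then $\|w-x^*\|^2\le\Theta\,(Q/L+S^2)$.*

*Proof.* Translate so that $x^*=0$. Put $x=P_Cw$ and $r=\|x\|$. Both $\|x-y^i\|$ and $\|w-x\|$ are at most $\|w-y^i\|$. In particular,

$$\|w\|^2\le2r^2+2S^2.\tag{3.2}$$

*The general case.* Averaging (3.1) and using (b) gives

$$k\eta r^2\le2^{k+1}Q+4LrS+2kLS^2.$$

Since $4LrS\le k\eta r^2/2+8L^2S^2/(k\eta)$, it follows from (3.2) that

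$$\|w\|^2\le\frac{2^{k+3}\kappa}{k}\,\frac QL+\Big(\frac{32\kappa^2}{k^2}+8\kappa+2\Big)S^2.$$

Put $\ell=1+\ln\kappa$ and $k=\lceil\ell/2\rceil$. We have $\ell2^{\ell/2}\le2\kappa$, $\ell^2\le2\kappa$ and $K\ge1$. Hence the two coefficients are at most $64K$ and $146K$.

*Saddle operators.* Fix $i$, drop the index, and use the notation of Lemma 3.3. The function

$$G(u,v)=f(u,0)-f(0,v)-\langle A0,(u,v)\rangle$$

is convex on $C$ and has an $L$-Lipschitz gradient. Both $G$ and $\nabla G$ vanish at $0$. Convexity–concavity of $f$ gives $G(y)\le q(y)$. Moreover,

$$\langle\nabla G(u,v),(u,v)\rangle=q(u,0)+q(0,v).$$

Thus (b) and integration along a segment give $\sum_ia_iG_i(x/2)\ge\eta r^2/8$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{x,y\}$. Apply Lemma 2.3 in the relative interior of $\operatorname{conv}\{0,x,y\}$ and pass to its boundary by continuity. Together with convexity, this gives

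$$L^{-1}\|\Pi\nabla G(y/2)\|^2\le\langle\nabla G(y/2),y/2\rangle\le G(y)-G(y/2).$$

Consequently,

$$G(x/2)\le G(y/2)+\frac t2\|\Pi\nabla G(y/2)\|+\frac{Lt^2}8\le G(y)+\frac{Lt^2}4.$$

Averaging yields $\eta r^2/8\le Q+LS^2/4$, and (3.2) gives the claim.

*Operators monotone on $H$.* Write $[u,v]=\langle Au-Av,u-v\rangle$, and take $u=x/2$ and $v=y-x/2$. Expansion gives the parallelogram identity

$$[0,u]+[u,y]+[y,v]+[v,0]=[0,y]+[u,v].$$

All terms are nonnegative and $u-v=x-y$, so

$$q(x/2)\le q(y)+L\|x-y\|^2.\tag{3.3}$$

Averaging yields $\eta r^2/4\le Q+LS^2$, and (3.2) again gives the claim. □

**Theorem 3.5.** *Under Assumption 3.1, both forms of Algorithm 1 satisfy*

$$\mathbb E\|x_{n+1}-x^*\|^2\le\frac{2+\delta}{\delta}\Big(1+\frac c\Theta\Big)^{-n}\|x_1-x^*\|^2,$$

*where $c>0$ depends only on $\alpha,\beta,\delta$.*

*Proof.* By (c), $\langle A_ix^*,y_n^i-x^*\rangle\ge0$. Lemma 2.2 with $\tau=1/2$ and Lemma 3.4 therefore give

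$$\sum_ia_i\|z_n^i-x^*\|^2\le\|w_n-x^*\|^2-\frac34S^2-\frac QL\le\Big(1-\frac3{4\Theta}\Big)\|w_n-x^*\|^2.$$

Put $\varphi_n=\mathbb E\|x_n-x^*\|^2$, $W_n=\mathbb E\|w_n-x^*\|^2$, $V_n=\mathbb E\|x_n-x_{n-1}\|^2$ and $g=3(1-\beta)/(4\Theta)$. By convexity, $\mathbb E\|U_n-x^*\|^2\le(1-g)W_n$ in both forms. Since $(1-\alpha_n)/\alpha_n\ge1+\delta$,

$$\varphi_{n+1}\le(1-\alpha_n)\varphi_n+\alpha_n(1-g)W_n-(1+\delta)V_{n+1}.\tag{3.4}$$

We use the energy of [15, 17], which can be written in two ways:

$$\begin{aligned}\Gamma_n&=\varphi_n-\alpha_n\theta_n\varphi_{n-1}+\alpha_n\theta_n(1+\theta_n)V_n\\&=(1-\alpha_n-\alpha_n\theta_n)\varphi_n+\alpha_nW_n.\end{aligned}$$

The second expression shows that $\Gamma_n\ge\delta\varphi_n/(2+\delta)$. The first shows that $\Gamma_1\le\varphi_1$ and $\Gamma_{n+1}\le\varphi_{n+1}-\alpha_n\theta_n\varphi_n+V_{n+1}$. Hence (3.4) implies

$$\Gamma_{n+1}\le\Gamma_n-\alpha gW_n-\delta V_{n+1}.$$

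The identity $x_{n+1}=U_n-(\alpha_n^{-1}-1)(x_{n+1}-x_n)$ also gives

$$\Gamma_{n+1}\le\varphi_{n+1}+V_{n+1}\le3\alpha^{-2}(W_n+V_{n+1}).$$

Thus $(1+c/\Theta)\Gamma_{n+1}\le\Gamma_n$ with $c=\frac{\alpha^2}3\min\{\frac34\alpha(1-\beta),\delta\}$. □

**Remark 3.6.** The self-adaptive steps of [15], with parameter $\mu\in(0,1)$, decrease to limits not smaller than $\min\{\lambda_1^i,\mu/L\}$. Lemma 2.2 then applies from some index on with $\tau=(1+\mu)/2$. From that index, the same proof gives a linear rate for the parallel form, with $c$ depending also on $\mu$ and $\min_iL\lambda_1^i$.

We turn to the lower bound. We first build one stage with $d$ operators and condition number $O(\sqrt d\ln d)$. Far from the solution, an evaluation will reveal at most two of its hidden labels.

Let $d$ be a positive multiple of $8$, let $M\ge2$, and put

$$\rho=d^{-1/2},\qquad\sigma=\frac\rho{4d},\qquad k=\lceil\log_2(160d^2)\rceil,\qquad\eta_0=\frac\rho{832k}.$$

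Let $\Delta=\{v\in\mathbb R^M_+:\sum_cv(c)\le1\}$ and

$$D=\Delta\times(\rho\Delta)^d\subset E=(\mathbb R^M)^{d+1}.$$

The blocks of $E$ are numbered $0,\dots,d$. Given *labels* $b_0,\dots,b_d\in\{1,\dots,M\}$, let $e_j$ be the unit vector of coordinate $b_j$ in block $j$. Put $p=e_0+\rho\sum_{j=1}^de_j$.

**Lemma 3.7.** *There is $\mu_0\in(0,\eta_0]$, depending only on $d$, such that every choice of labels determines operators $B_1,\dots,B_d:D\to E$ with the following properties.*

(i) *Each $B_i$ is $500$-Lipschitz and $\mu_0$-strongly monotone, and $B_ip=0$.*

(ii) *The mean $d^{-1}\sum_iB_i$ is $\eta_0$-strongly monotone.*

(iii) *Let $J\subset\{1,\dots,d\}$ with $|J|\le d/4$, and let $j_0$ be the least index in $\{1,\dots,d\}\setminus J$. Suppose that $x\in D$ satisfies $\langle e_j,x\rangle\le\sigma/4$ for all $j\in\{1,\dots,d\}\setminus J$. Then $B_ix$ is given by a formula involving only $i$, $x$, $J$ and the labels $b_j$ with $j\in J\cup\{i,j_0\}$.*

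*Proof.* Put

$$z=x-p,\qquad t_j=-\langle e_j,z\rangle\quad(1\le j\le d),\qquad s=\rho\sum_{j=1}^dt_j.$$

Then $\|\nabla s\|=1$ and $s=\langle\nabla s,z\rangle$. On $D$ we have

$$\|x\|^2\le2=\|p\|^2,\quad\|z\|\le2,\quad0\le t_j\le\min\{\rho,\|z\|\},\quad0\le s\le\|z\|,\quad\frac1d\sum_jt_j=\rho s.$$

We construct $B_i$ as a sum of three terms. Statements about second derivatives hold almost everywhere in $D$.

*Step 1: a term acting on $k$ scales.* Let $\chi(u)$ equal $0$ for $u\le0$, $u^2/2$ for $0\le u\le1$, and $u-1/2$ for $u\ge1$. For $0<R\le1$, put

$$n=\sqrt{\|z\|^2+R^2},\qquad u=\frac{n-6s}{s+R},\qquad\Phi_R=(s+R)\chi(u).$$

With $v=\nabla n-(6+u)\nabla s$, differentiation gives

$$\nabla\Phi_R=\chi'(u)(\nabla n-6\nabla s)+(\chi(u)-u\chi'(u))\nabla s,$$

$$\nabla^2\Phi_R=\chi'(u)\nabla^2n+\frac{\chi''(u)}{s+R}\,v\otimes v.$$

Thus $\|\nabla\Phi_R\|\le8$. Where $\chi''(u)\ne0$, we have $n\le7(s+R)$ and $\|v\|\le8$. Therefore

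$$0\preceq\nabla^2\Phi_R\preceq\frac{449}{\|z\|}I.$$

If $\|z\|\le R/13$, then $u\ge1/2$ and $\nabla^2n\succeq R^2n^{-3}I\succeq I/(2R)$. In that region $\nabla^2\Phi_R\succeq I/(4R)$. If $s\ge1/2$, then $n\le\sqrt5<6s$, so $\Phi_R$ and its gradient vanish. Also, $\Phi_R(p)=R/2$.

Define

$$\Phi(x)=\frac{\|x\|^2}2-1+\frac1k\sum_{j=0}^{k-1}\big(\Phi_{2^{-j}}(x)-2^{-j-1}\big).$$

This function is convex, $\Phi(p)=0$ and $\|\nabla\Phi\|\le10$. Moreover,

$$\nabla^2\Phi\succeq\frac{I}{104k\|z\|}\quad\text{if }\|z\|>2^{-k}/13.\tag{3.5}$$

For $\|z\|>1/13$, this follows from $\nabla^2\Phi\succeq I$. Otherwise, use the summand $R=2^{-j}$ with $R/26<\|z\|\le R/13$.

Now put

$$F_i=t_i\nabla\Phi-\Phi\nabla t_i.$$

Its Jacobian is $t_i\nabla^2\Phi$ plus a skew-symmetric matrix of norm at most $20$. Hence $F_i$ is monotone and $470$-Lipschitz on $D$, and $F_ip=0$. The symmetric part of the Jacobian of $d^{-1}\sum_iF_i$ is $\rho s\nabla^2\Phi$.

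*Step 2: a term for the region $\|z\|>8s$.* Let $g=\frac12(\|z\|-4s)_+^2$. Its gradient vanishes at $p$ and wherever $s\ge1/2$. Write $\hat z=z/\|z\|$ and $\xi=a\hat z+\xi_\perp$ with $\xi_\perp\perp z$. Where $g>0$,

$$\langle\nabla^2g\,\xi,\xi\rangle=\pi^2+\Big(1-\frac{4s}{\|z\|}\Big)\|\xi_\perp\|^2,\qquad\pi=\langle\hat z-4\nabla s,\xi\rangle.$$

Thus $\nabla g$ is monotone and $26$-Lipschitz on $D$. We also have $\pi=a(1-4s/\|z\|)-4\langle\nabla s,\xi_\perp\rangle$. If $\|z\|>8s$, it follows that $|a|\le2|\pi|+8\|\xi_\perp\|$, so $\|\xi\|^2\le8\pi^2+129\|\xi_\perp\|^2$. Hence

$$\nabla^2g\succeq I/258\quad\text{if }\|z\|>8s.\tag{3.6}$$

*Step 3: a term for a small ball around $p$.* On $E$, define

$$\psi(x)=\max\Big\{\frac{\rho\|z\|}{16},\ \max_{1\le j\le d}(t_j-j\sigma)\Big\}+\frac{\rho\|x\|^2}{128}.$$

Put $\omega=\sigma/16$ and $Y=I-\operatorname{prox}_{\omega\psi}$. By Lemma 2.5, $Y$ is $1$-Lipschitz and $\mu_0$-strongly monotone for some $\mu_0\in(0,\eta_0]$ depending only on $d$. Also, $\|Yx\|\le2\omega=\sigma/8$ on $D$.

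The set $\partial\psi(p)$ contains the ball of radius $\rho/16$ about $\rho p/64$, and hence the ball of radius $\rho/32$ about $0$. Therefore

$$Yx=z\quad\text{if }\|z\|\le r_0:=\frac{\omega\rho}{32}=\frac1{2048d^2}.\tag{3.7}$$

Our choice of $k$ ensures that $r_0>2^{-k}/13$.

*Step 4: verification.* Put $B_i=F_i+\nabla g+Y$. Property (i) follows from the three steps. For (ii), use (3.7) if $\|z\|<r_0$, and (3.6) if $\|z\|>8s$. In the remaining region, (3.5) gives $\rho s\nabla^2\Phi\succeq\eta_0I$. All three terms are monotone, so Lemma 2.4 proves (ii).

Under the hypothesis of (iii), $s\ge\rho\cdot\frac{3d}4(\rho-\sigma/4)\ge1/2$. Hence $\nabla g(x)=0$ and

$$F_ix=t_ix+\Big(\frac{\|x\|^2}2-1-\frac{1-2^{-k}}k\Big)e_i,$$

which involves only the label $b_i$.

Let $\tilde\psi$ be obtained from $\psi$ by keeping in the maximum only the affine terms with $j\in J\cup\{j_0\}$. On the ball of radius $\sigma/4$ about $x$, the term with index $j_0$ is at least $\rho-\sigma/2-j_0\sigma>\rho/2$. Each discarded affine term is at most $\rho+\sigma/4-(j_0+1)\sigma$, and the norm term is at most $3\rho/16$. So $\tilde\psi=\psi$ on this ball.

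The point $\operatorname{prox}_{\omega\psi}x$ lies in the interior of the ball. By convexity, it equals $\operatorname{prox}_{\omega\tilde\psi}x$. This proves (iii). □

We now join many stages so that each stays hidden until block $0$ of the preceding stage has been found.

Fix $\gamma\in[1/2,1)$ and an integer $\Lambda\ge1$. The *nodes* are the words $v$ of length less than $\Lambda$ over $\{1,\dots,M\}$. Let $H=\bigoplus_vE$. For $X=(X_v)\in H$, define masses

$$m_\emptyset(X)=1,\qquad m_{vc}(X)=\gamma X_v^0(c),$$

where $X_v^0(c)$ is coordinate $c$ in block $0$ of $X_v$. Put

$$C=\{X\in H:X_v\in m_v(X)D\ \text{ for every node }v\}.$$

This is a polytope with nonempty interior. It contains $0$ and does not depend on any labels. On $C$ we have $0\le m_{vc}\le\gamma m_v$.

For each level $0\le l<\Lambda$, choose labels $b_0^l,\dots,b_d^l$, with corresponding $e_j^l$, $p^l$ and $B_i^l$. They determine the path $v_0=\emptyset$, $v_{l+1}=v_lb_0^l$. Define $X^*\in C$ by $X^*_{v_l}=\gamma^lp^l$ and by $X_v^*=0$ off the path. Then $m_{v_l}(X^*)=\gamma^l$.

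Put $\iota=\mu_0(1-\gamma)^2/24000$ and $\vartheta=\gamma^\Lambda e^{-1/\iota}$. Define a cutoff by

$$\zeta(m)=0\quad(m\le\vartheta),\qquad\zeta(m)=\min\{1,\iota\ln(m/\vartheta)\}\quad(m>\vartheta).$$

Then $\zeta=1$ on $[\gamma^\Lambda,1]$ and $|m\zeta'(m)|\le\iota$. These choices do not depend on $M$. For $y\in mD$, put

$$G_i^l(m,y)=\zeta(m)\big(-\langle B_i^l(y/m),y\rangle,\ mB_i^l(y/m)\big)+(1-\zeta(m))(0,y),$$

where the first summand is zero for $m\le\vartheta$.

For $\Xi\in H$, let $\dot m_l$ be the derivative of $m_{v_l}$ in the direction $\Xi$. Thus $\dot m_0=0$ and $\dot m_{l+1}=\gamma\langle e_0^l,\Xi_{v_l}\rangle$. Define $A_i$ on $C$ by

$$\langle A_iX,\Xi\rangle=\sum_{l<\Lambda}\big\langle G_i^l(m_{v_l}(X),X_{v_l}),(\dot m_l,\Xi_{v_l})\big\rangle+\sum_{v\text{ off the path}}\langle X_v,\Xi_v\rangle.\tag{3.8}$$

Extend it to $H$ by composition with $P_C$.

**Lemma 3.8.** *Each $A_i$ is monotone on $C$, vanishes at $X^*$, and is $L_1$-Lipschitz for an absolute constant $L_1$. The mean $d^{-1}\sum_iA_i$ is $\eta_0(1-\gamma)^2/4$-strongly monotone on $C$.*

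*Proof.* Since $\zeta(\gamma^l)=1$ and $B_i^lp^l=0$, we have $A_iX^*=0$. For the other claims, we apply Lemma 2.4. In the interior of $C$, the maps $X\mapsto X_{v_l}/m_{v_l}(X)$ are smooth submersions. Hence the derivatives below exist almost everywhere.

Let $B$ be either $B_i^l$, with $\mu=\mu_0$, or the mean of these operators, with $\mu=\eta_0$. Let $G$ be the corresponding map. Put $a=y/m$. For a direction $(\dot m,\dot y)$, put $\xi=\dot y-\dot ma$. The derivative of $(-\langle B(y/m),y\rangle,mB(y/m))$ in this direction is

$$\big(-\langle B'(a)\xi,a\rangle-\langle Ba,\dot y\rangle,\ \dot mBa+B'(a)\xi\big).\tag{3.9}$$

Its inner product with $(\dot m,\dot y)$ is exactly $\langle B'(a)\xi,\xi\rangle$. Differentiating the cutoff contributes

$$m\zeta'(m)\,\dot m\,\big(-\langle Ba,a\rangle,\ Ba-a\big).$$

Since $\|Ba\|\le1000$ and $\|a\|\le\sqrt2$, this vector has norm at most $3000\iota|\dot m|$. Together with (3.9), this bounds $\|G'\|$ by an absolute constant. The Lipschitz claim follows from (3.8) and

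$$\sum_l(\dot m_l^2+\|\Xi_{v_l}\|^2)\le2\|\Xi\|^2.\tag{3.10}$$

Apart from the cutoff contribution, the quadratic form of $G'$ is at least

$$\zeta\mu\|\dot y-\dot ma\|^2+(1-\zeta)\|\dot y\|^2\ge\mu\|\dot y-\zeta\dot ma\|^2.$$

Here we used $\mu\le1$ and convexity of the squared norm. Let $a_l,\zeta_l$ be the values of $a,\zeta$ at level $l$, and put $\xi_l=\Xi_{v_l}-\zeta_l\dot m_la_l$. Since $0\le\langle e_0^l,a_l\rangle\le1$,

$$|\dot m_{l+1}|\le\gamma(\|\xi_l\|+|\dot m_l|).$$

Taking $\ell^2$ norms over the levels gives $\|(\dot m_l)\|\le\gamma\|(\xi_l)\|/(1-\gamma)$. Hence

$$\|(\Xi_{v_l})\|\le\|(\xi_l)\|+\sqrt2\,\|(\dot m_l)\|\le\frac{\sqrt2}{1-\gamma}\|(\xi_l)\|.$$

Adding the nodes off the path and using (3.10), we find that the full quadratic form is at least

$$\Big(\frac{\mu(1-\gamma)^2}2-6000\iota\Big)\|\Xi\|^2\ge\frac{\mu(1-\gamma)^2}4\|\Xi\|^2.$$

The two choices of $\mu$ prove the remaining claims. □

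**Lemma 3.9.** *Let $h\ge1$ be an integer, and choose $\Lambda>h$ with $\gamma^{2(\Lambda-h)}\le1/2$. If $M$ is sufficiently large, then for every method with $T=hd/8$ evaluations there are labels for which its output satisfies*

$$\mathbb E\|\hat X-X^*\|^2>\frac{\gamma^{2h}}{25}\|X^*\|^2.$$

*Proof.* We may assume that exactly $T$ queries are made and that all queries and the output lie in $C$. Choose all labels independently and uniformly, and fix the seed of the method. Put $\vartheta'=\min\{\vartheta,\sigma/4\}$.

We simulate the answers in $h$ phases of $d/8$ queries each. At the start of phase $l$, expose all labels of the levels below $l$ and put $J=\emptyset$. The node $v_l$ is then known. Call a query $(i,X)$ in this phase *good* if

$$\langle e_j^l,X_{v_l}\rangle\le\vartheta'm_{v_l}(X)\quad\text{for all }j\in\{0,\dots,d\}\setminus J.\tag{3.11}$$

After the query, expose $b_i^l$ and $b_{j_0}^l$, with $j_0$ as in Lemma 3.7(iii). Compute the answer from (3.8) with two changes. At level $l$, use the formula of Lemma 3.7(iii), which is defined on all of $D$. At every deeper level, replace $G_i^{l'}(m,y)$ by $(0,y)$. Then add $i$ and $j_0$ to $J$. Throughout the phase, $|J|\le d/4$.

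The simulated answer has block $X_v$ at every node deeper than $l$, whether or not it lies on the path. So it depends only on the query and the exposed labels.

For a good query, the simulated answer is correct. At level $l$, this follows from Lemma 3.7(iii), applied to $X_{v_l}/m_{v_l}(X)$ when the mass is positive. At deeper levels, (3.11) with $j=0$ shows that all masses on the path are at most $\vartheta$. The cutoffs therefore vanish.

In the simulated run, the unexposed labels remain independent and uniform conditionally on the history. Each block of $X_{v_l}$ is nonnegative with coordinate sum at most $m_{v_l}(X)$. Thus at most $1/\vartheta'$ of its coordinates violate the bound in (3.11). A query fails to be good with probability at most $(d+1)/(M\vartheta')$.

Treat the output as the first query of phase $h$, and take $M\ge4(T+1)(d+1)/\vartheta'$. With probability at least $3/4$, all queries and the output are good. On this event, the simulated and actual runs coincide, and

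$$\langle e_0^h,\hat X_{v_h}\rangle\le\gamma^h/2.$$

The constraints of $C$ then give $\langle e_0^l,\hat X_{v_l}\rangle\le\gamma^l/2$ for $h\le l<\Lambda$. The corresponding coordinate of $X^*$ is $\gamma^l$. Since $\|X^*\|^2=2\sum_{l<\Lambda}\gamma^{2l}$,

$$\|\hat X-X^*\|^2\ge\frac14\sum_{l=h}^{\Lambda-1}\gamma^{2l}\ge\frac{\gamma^{2h}}{16}\|X^*\|^2.$$

Average over the seed and the labels. As $3/64>1/25$, some choice of labels has the stated property. □

**Theorem 3.10.** *There are absolute constants $c_0>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $N\ge8$ and $0<\varepsilon\le1/25$. Then there are a polytope $C\ni0$ in a Euclidean space and a finite family of problems on $C$ such that:*

1. *every problem satisfies Assumption 3.1(a)–(c), with $a_i=1/N$, $L/\eta=\kappa$ and $A_ix^*=0$ for all $i$;*
2. *every method with $T$ evaluations that achieves $\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2\|x^*\|^2$ on the whole family has*

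$$T\ge c_0\min\{N,K\}^{3/4}K^{1/4}\ln(1/\varepsilon).$$

*Proof.* For $d\le N$, repeat the $d$ operators (3.8) cyclically to obtain $N$ operators. Each is monotone and occurs at least $N/(2d)$ times. By Lemma 3.8, the new mean has modulus at least $\eta_0(1-\gamma)^2/8$. The ratio of $L_1$ to this modulus is at most

$$\frac{c_1\sqrt d\,\ln d}{(1-\gamma)^2}\tag{3.12}$$

for an absolute constant $c_1\ge1$.

Put $c_2=1/(64c_1^2)$, and choose $\kappa_0$ so that $c_2K\ge8$ for $\kappa\ge\kappa_0$. Let $d$ be the largest multiple of $8$ not exceeding $\min\{N,c_2K\}$. Define $\gamma\in[1/2,1)$ by

$$(1-\gamma)^2=2c_1\sqrt{d/K}\le1/4.$$

Since $\ln d\le2\ln\kappa\le2\kappa/\sqrt K$, the quantity (3.12) is at most $\kappa$. So the first assertion holds with $L=L_1$ and $\eta=L_1/\kappa$.

Let $h=\lfloor\ln(1/(5\varepsilon))/\ln(1/\gamma)\rfloor$. Then $h\ge1$ and $\gamma^h\ge5\varepsilon$. The inequalities $\ln(1/\gamma)\le2(1-\gamma)$ and $\ln(1/(5\varepsilon))\ge\frac12\ln(1/\varepsilon)$ give

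$$h\ge\frac{\ln(1/\varepsilon)}{8(1-\gamma)}.$$

Choose $\Lambda$ and $M$ as in Lemma 3.9, and let the family consist of all choices of labels. That lemma forces

$$T>\frac{hd}8\ge\frac{d^{3/4}K^{1/4}}{64\sqrt{2c_1}}\ln(1/\varepsilon).$$

Finally, $d\ge\frac12c_2\min\{N,K\}$. □

**Corollary 3.11.** *Let $\kappa\ge\kappa_0$, $N\ge K$ and $0<\varepsilon\le1/25$. Over all Hilbert spaces and all problems satisfying Assumption 3.1(a)–(c), the least number of evaluations that guarantees $\mathbb E\|\hat x-x^*\|^2\le\varepsilon^2\|x_1-x^*\|^2$ is, up to absolute constant factors,*

$$\frac{\kappa^2}{(1+\ln\kappa)^2}\,\ln\frac1\varepsilon.$$

*For the subclass of saddle operators, it is $O(\kappa\ln(1/\varepsilon))$.*

*Proof.* Apply Theorem 3.5 to the sampled form with fixed admissible parameters, and recall that $\kappa\le2K$. The lower bound is Theorem 3.10 with $x_1=0$. □

## 4. Examples

The following analytical examples illustrate the two classes for which $\Theta=16\kappa$.

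**Example 4.1.** Suppose that $x^*\in C$ is observed through bounded linear maps $R_i$, as in image restoration from several blurs [19]. Put $A_ix=R_i^*(R_ix-R_ix^*)$. Each $R_i$ may have a kernel, in which case no $A_i$ is strongly monotone on $H$. Theorem 3.5 requires only $\sum_ia_iR_i^*R_i\succeq\eta I$, and it recovers the order $\kappa$ known for stochastic gradient descent [12]. This order persists if each $A_i$ is perturbed by an $L$-Lipschitz monotone operator on $H$ that vanishes at $x^*$.

**Example 4.2.** Let $C=[0,1]^2$ and $f(u,v)=vu^2$, so that $A(u,v)=(2uv,-u^2)$. Like a typical Lagrangian, $f$ is convex in $u$ only for nonnegative $v$. Take $x^*=(0,0)$, $y=(1,0)$ and $x=(1,t)$. Then

$$q(y)=0,\qquad q(x/2)=t/8,\qquad\|x-y\|^2=t^2.$$

Inequality (3.3) fails for small $t$, whatever the constant. Hence $A$ has no monotone Lipschitz extension to $\mathbb R^2$. A related failure of interpolation on finite sets appears in [16]. The example shows that the saddle case of Theorem 3.5 cannot be obtained by extending the operators. It also shows that the term $Lrt$ cannot be removed from (3.1).

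## 5. Conclusion

For many Lipschitz operators that are monotone on $C$, share a solution and have a strongly monotone mean, the optimal dimension-free evaluation complexity is of order $\kappa^2(\ln\kappa)^{-2}\ln(1/\varepsilon)$. A sampled subgradient extragradient method attains it. No choice of inertia, step sizes or variance reduction can improve this order, whereas saddle point problems admit the order $\kappa\ln(1/\varepsilon)$.

Two questions remain open. Our bounds match when $N$ is at least of order $K$, but not for much smaller $N$. Also, the hard problems have very large dimension, and we have not determined the complexity in a prescribed dimension.
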